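# Local Properties Can Need Linear Depth in Deep Homomorphism Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep homomorphism network (DHN) passes messages along a fixed finite set of patterns. Suppose that a property of a node depends only on a ball of constant radius, and that DHNs separate every node that has it from every node that does not. How many layers does it take to compute the property? If all patterns are trees, the radius of the ball is enough. We prove that if any pattern contains a cycle, the worst case on $n$-node graphs of bounded degree is $\Theta(n)$. The lower bound allows unlimited width and global readouts, and it holds even for average error close to $1/2$. We also determine the worst-case depth needed to recognise one fixed graph, which is $\Theta(n\log\log n/\log n)$. As a consequence, separation on finite graphs implies uniform approximation in the Benjamini–Schramm topology if and only if all patterns are trees. The main tool is an encoding under which a DHN verifies an arbitrary local rule but learns nothing about which solution it is looking at.

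## 1 Introduction

### 1.1 Background

The expressive power of a graph neural network (GNN) is usually measured by the pairs of inputs that it separates. The justification is the Stone–Weierstrass theorem: on graphs of bounded size, a model approximates every continuous function that respects its indistinguishability relation [7, 2].

On large sparse graphs, one also needs the depth to be independent of the size. For *message-passing GNNs (MPGNNs)*, this comes for free when the target is local. If a property of radius $r$ respects the Weisfeiler–Lehman (WL) test on finite graphs, then $r$ layers compute it. This fact underlies the finite van Benthem theorems of Rosen [16] and Otto [15], and through them the logical characterisation of MPGNNs [4].

MPGNNs cannot count cycles, which has motivated models that use pattern counts [3]. Maehara and NT [13] introduced the *deep homomorphism network*, in which every layer aggregates over homomorphisms from a pattern set $\mathcal P^\bullet$. They characterised its separation power. They also proved a size-independent approximation theorem on the Benjamini–Schramm completion of the bounded-degree graphs [13, Theorem 5.16]. That space contains infinite graphs, whereas data are finite. This leads to the following question, which to our knowledge has not been studied.

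> If $\mathcal P^\bullet$-DHNs determine a local property on all finite graphs, how deep must they be to compute it?

### 1.2 Our Contribution

We answer the question for every finite set of connected patterns that contains the node and the edge. Table 1 summarises the results. Its left column follows from a known covering argument, and its right column is new.

Table 1: Worst-case behaviour on bounded-degree graphs with at most $n$ nodes.

| | All patterns are trees | Some pattern has a cycle |
|---|---|---|
| Depth for a property of constant radius $r$ | at most $r$ | $\Theta(n)$ (Theorem 4.2) |
| Depth to recognise one fixed graph | $O(1)$ | $\Theta(n\log\log n/\log n)$ (Theorem 4.3) |
| Finite separation implies approximation | yes | no (Corollary 4.4) |

It is known that separating two nodes can take linearly many WL rounds [11]. Here the target depends only on a ball of constant size, which the receptive field covers after constantly many layers. The network still needs linear depth, because it cannot tell certain nearby nodes apart until a distant irregularity breaks their symmetry. Finiteness of the graph guarantees that such an irregularity exists.

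Both lower bounds come from one encoding theorem (Section 3). We also show that marking the root removes the obstruction (Proposition 4.7). Appendix A discusses earlier work, and Appendix B contains the full proofs.

## 2 Preliminaries

### 2.1 Graphs

Graphs are simple and undirected, and they are finite unless stated otherwise. Input graphs have no features, so our lower bounds apply to any feature space by taking constant features. We write $G^u$ for $G$ rooted at $u$, and $\mathcal G_d^\bullet$ for the set of finite rooted graphs of degree at most $d$. The *$r$-ball* of $u$ is the rooted subgraph induced by the nodes within distance $r$ of $u$. A function on $\mathcal G_d^\bullet$ is *$r$-local* if it depends only on the isomorphism type of the $r$-ball, and *local* if it is $r$-local for some $r$.

### 2.2 Deep Homomorphism Networks

Throughout, $\mathcal P^\bullet$ is a finite set of connected rooted graphs containing the single node and the single edge. It is *cyclic* if some member contains a cycle. We fix an integer $R$ that is at least the number of nodes of every pattern.

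A DHN layer [13] maps node states $(x_v)$ to

$$x_u'=\rho\Big(\sum_{\pi\in\operatorname{Hom}(P^\bullet,G^u)}\ \prod_{p\in V(P)}\mu_{P,p}(x_{\pi(p)})\ :\ P^\bullet\in\mathcal P^\bullet\Big),$$

where $\rho$ and the $\mu_{P,p}$ are learnable vector-valued maps and products are coordinatewise. The *$\mathcal P^\bullet$-WL test* starts from a constant colouring $\chi^0$ and sets

$$\chi^{l+1}(u)=\Big(\big\{\!\!\big\{(\chi^l(\pi(p)))_{p\in V(P)}:\pi\in\operatorname{Hom}(P^\bullet,G^u)\big\}\!\!\big\}:P^\bullet\in\mathcal P^\bullet\Big).$$

For nodes of possibly different graphs, write $u\sim_l v$ if $\chi^l(u)=\chi^l(v)$, and $u\sim v$ if this holds for all $l$. By [13, Theorem D.3], $u\sim v$ means that no $\mathcal P^\bullet$-DHN separates $u$ from $v$. We use three elementary facts.

- The colour $\chi^{l+1}(u)$ determines $\chi^l(u)$ and the multiset of $\chi^l$-colours of the neighbours. It is determined by the $R$-ball of $u$ coloured with $\chi^l$.
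- On graphs with at most $n$ nodes, $\sim_{2n}$ equals $\sim$, because the partition of the disjoint union of two such graphs is refined fewer than $2n$ times.
- An $L$-layer DHN computes a function of $\chi^L$. On $\mathcal G_d^\bullet$ it can compute any such function: there are finitely many colours, so the $\mu_{P,p}$ can be colour indicators and $\rho$ a lookup table.

### 2.3 Depth of a Function

A function $f$ on $\mathcal G_d^\bullet$ is *invariant* if $u\sim v$ implies $f(G^u)=f(H^v)$. For invariant $f$, let $\operatorname{depth}_f(n)$ be the least $L$ such that $f$ is a function of $\chi^L$ on the graphs in $\mathcal G_d^\bullet$ with at most $n$ nodes. This is the number of layers needed when the width and the weights may depend on $n$. We always have $\operatorname{depth}_f(n)\le 2n$.

## 3 Encoding Local Rules in Graphs

A *rule* consists of a finite set $Z$ of generators, a finite set $\Sigma$ of labels, and finitely many constraints of the forms

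$$\ell(a)=\sigma\ \Rightarrow\ aw=a,\qquad\qquad \ell(a)=\sigma\ \Rightarrow\ \ell(aw)\ne\sigma', \tag{1}$$

where $\sigma,\sigma'\in\Sigma$ and $w$ is a word in the generators and their inverses.

A *configuration* is a set $S$ of points with a labelling $\ell:S\to\Sigma$ and a permutation for each generator, acting on the right. Distance in $S$ is word length. A point $a$ is *faulty* if some constraint fails at $a$. A *solution* is a configuration with no faulty point. Unconditional equations, and restrictions of $\ell(aw)$ to a set that depends on $\ell(a)$, are conjunctions of constraints (1).

We store auxiliary colours in degrees. The *type* of a node is its degree, except that the type of a leaf is minus the degree of its neighbour. The *profile* of a node lists, for every pattern and every assignment of types to its nodes, the number of rooted homomorphisms with those types. Types are determined by $\chi^2$ and profiles by $\chi^3$.

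Given a reference graph, call a node of any graph *regular* if its profile occurs in the reference graph. A *route* is a sequence of types such that a regular node of each type has exactly one neighbour of the next type. It is *reversible* if the reversed sequence is also a route. As long as the nodes visited are regular, a route takes $\sim$-equivalent nodes to $\sim$-equivalent nodes, and a reversible route is injective.

**Theorem 3.1 (Encoding).** *Let $\mathcal P^\bullet$ be cyclic, and fix a rule with a one-point solution $S_0$. There are positive integers $b,d_0$, a finite set $I$, and for every configuration $S$ a graph $\Gamma(S)$ on $S\times I$ of degree at most $d_0$, with the following properties. We say that $(a,i)$ lies over $a$.*

1. *(Locality) The type of $(a,i)$ depends only on $i$. Adjacent nodes lie over points at distance at most $b$. The edges at nodes over $a$ are determined by the labels and generator moves within distance $b$ of $a$. If the generators act transitively, then $\Gamma(S)$ is connected.*

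2. *(Hiding) If no faulty point is within distance $b$ of $a$, then the $R$-ball of $(a,i)$, with its types, depends up to isomorphism only on the type of $(a,i)$. In particular, it does not depend on $S$.*

3. *(Verification) Take $\Gamma(S_0)$ as the reference graph. There are a base type, a route from each type of $\Gamma(S_0)$ to the base type, and reversible routes $z$ $(z\in Z)$ and $\lambda_\sigma$ $(\sigma\in\Sigma)$ from the base type to itself. Give a base node $x$ the label $\sigma$ if $\sigma$ is the only label with $x\lambda_\sigma\ne x$. Then:*
   - *(a) In $\Gamma(S)$, the route from $(a,i)$ ends at a base node with label $\ell(a)$.*
   - *(b) In a finite or infinite graph whose nodes are all regular, the base nodes form a solution.*
   - *(c) If such a graph is connected and every $z\in Z$ fixes every base node, then all base nodes have the same label, and the graph is isomorphic to $\Gamma$ of the one-point configuration with that label. Its automorphisms are transitive on base nodes.*

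*Proof Sketch.* We reduce the rule to equations between permutations and to conditions of the form "$xe\in\{x,xg\}$". Triangle counts enforce an equation by filling a closed walk with a disc. For a condition of the second kind, we join $x$ to $x$ and $xg$ by two edges that look alike, and we carry this pair of edges along a long strip. At the far end, a triangle certifies that $xe$ is one of the two endpoints. A reflection shows that no bounded ball reveals which one. Finally, any pattern with a cycle contracts to a triangle, which lets it simulate triangle counts. $\square$

We use the theorem through the following consequences.

**Lemma 3.2.** *In the setting of Theorem 3.1:*

1. *Nodes of $\Gamma(S)$ and $\Gamma(S')$ are $\sim_L$-equivalent if they have the same type and lie over points at distance more than $bRL$ from all faulty points.*
2. *There is a constant $k$ with the following property. Call a base node $x$ of any graph* sound *if all nodes within distance $k$ of it are regular. At a sound node, the label, the generator routes, and all terms of the constraints are defined, and the constraints hold.*

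## 4 Theoretical Analysis of Depth

### 4.1 Local Properties

We first record the case of trees. The argument is standard [1, 15].

**Proposition 4.1.** *If all patterns are trees, then every $r$-local invariant function is a function of $\chi^r$.*

Our main theorem shows that one cycle in one pattern makes the trivial upper bound tight.

**Theorem 4.2.** *Let $\mathcal P^\bullet$ be cyclic and let $d$ be sufficiently large. There are a local invariant function $f:\mathcal G_d^\bullet\to\{0,1\}$, an integer $C$, and $\gamma>0$ with the following property. For every $\varepsilon\in(0,1)$ and every sufficiently large odd multiple $n$ of $C$, there are connected $n$-node graphs $G,H$ of degree at most $d$ such that:*

1. *$G$ and $H$ have the same multiset of $\chi^L$-colours for $L=\lfloor\gamma\varepsilon n\rfloor$.*
2. *$f=1$ on at least $(1-\varepsilon)n$ nodes of $G$, and on at most $3C$ nodes of $H$.*

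*In particular, $\operatorname{depth}_f(n)=\Theta(n)$.*

*Proof Sketch.* We design a rule with active and inactive labels, in which a point is active exactly when a generator $s$ or $t$ moves it. Every finite region of active points emits a ray that cannot close up, so finite solutions have no active point. The function $f$ says that the neighbourhood is regular and encodes an active point $x$.

If $xs\sim x\sim xt$, then the equivalence class of $x$ would be a finite solution. Hence in a finite graph the test eventually separates $x$ from $xs$ or $xt$, which proves that $x$ is moved. This makes $f$ invariant. On the other hand, we can postpone the only fault to the end of a ray of linear length. $\square$

### 4.2 Recognising a Fixed Graph

For a finite connected rooted graph $X^x$, let $\mathbf 1_X(G^u)=1$ if the component of $u$ is isomorphic to $X^x$, and let it be $0$ otherwise. This function is local. We say that $X^x$ is *identified* if $\mathbf 1_X$ is invariant. For these functions the optimal rate is slightly below linear.

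**Theorem 4.3.** *For every $\mathcal P^\bullet$ and every identified $X^x\in\mathcal G_d^\bullet$,*

$$\operatorname{depth}_{\mathbf 1_X}(n)=O\!\left(\frac{n\log\log n}{\log n}\right).$$

*If $\mathcal P^\bullet$ is cyclic and $d$ is sufficiently large, some identified $X^x$ attains this order of growth.*

*Proof Sketch.* A graph that imitates $X$ for $L$ rounds has $\Omega(L)$ disjoint cross-sections of size $w=O(n/L)$. If two were isomorphic, gluing them would give a finite graph that imitates $X$ forever. Hence $L\le 2^{O(w\log w)}$. Conversely, we encode a counter that runs through all permutations of $w$ elements and is forbidden to repeat a state. $\square$

### 4.3 Applications: Universality on Finite Graphs

Let $\mathfrak G_d^\bullet$ be the Benjamini–Schramm completion of $\mathcal G_d^\bullet$. It is a compact space, in which two rooted graphs are close if their $r$-balls are isomorphic for a large $r$.

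**Corollary 4.4.** *The following are equivalent.*

1. *All patterns in $\mathcal P^\bullet$ are trees.*
2. *For every $d$, every continuous real function on $\mathfrak G_d^\bullet$ that is invariant on finite graphs is a uniform limit of $\mathcal P^\bullet$-DHNs.*

Thus the indistinguishability hypothesis of [13, Theorem 5.16] must be imposed on the infinite graphs of $\mathfrak G_d^\bullet$ as well. If it is imposed only on finite graphs, the statement fails for every cyclic pattern set.

*Remark 4.5 (Readouts and average error).* Allow each layer to read the multiset of all current states. For $l\le L$, induction shows that the state at layer $l$ is the same function of $\chi^l$ in the two graphs of Theorem 4.2. Hence any such network with at most $\gamma\varepsilon n$ layers has mean absolute error at least $(1-\varepsilon)/2-o(1)$ on one of them. With any final readout, the same error bound holds for predicting the mean of $f$. Yet this mean is determined by the stable colours, and a constant number of sampled balls estimates it.

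*Remark 4.6 (Other models and logic).* The lower bound uses only that a layer is an isomorphism-invariant function of the $R$-ball with its current states, and $R$ can be chosen arbitrarily large. It therefore also applies to the most expressive ego-graph subgraph GNN of any fixed radius [13, Example 5.8]. Moreover, local properties of bounded-degree graphs are first-order definable. So for a fixed cyclic pattern set, an invariant first-order property need not be expressible at any fixed depth, in contrast to [16, 15].

The obstruction disappears if the root receives a distinguishing feature, as in identity-aware GNNs [19].

**Proposition 4.7.** *For every $\mathcal P^\bullet$, every $r$-local invariant function on $\mathcal G_d^\bullet$ is computed by a $\mathcal P^\bullet$-DHN with a marked root and $r+2(d+1)^r$ layers.*

## 5 Conclusion

For tree patterns, the radius of an invariant target bounds the depth needed to compute it. For every other pattern set, a target of constant radius can need linear depth, and one fixed graph can need depth of order $n\log\log n/\log n$. Separation on finite graphs therefore overstates what these models compute at a fixed depth.

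**Limitation** The targets are constructed for the proof, and their radius and degree bound are large constants depending on $\mathcal P^\bullet$. The results concern a fixed pattern set. Larger patterns compute any given local target in one layer, but Theorem 4.2 then supplies a new hard target. We make no empirical claim.

**Future Work** We do not know whether the lower bounds hold on planar input graphs. We also do not know the smallest degree bound for which the triangle pattern needs unbounded depth.

# A Related Work

**Expressive power of DHNs** Ten Cate et al. [18] showed that, on bounded-degree inputs, connected sum-DHNs have the expressive power of connected graded homomorphism modal logic. Their result describes what some fixed network expresses, with a free choice of patterns. We fix the patterns and ask whether invariance implies expressibility, and at what depth.

**Depth lower bounds** The linear bounds of Krebs and Verbitsky [11] concern separation by the ordinary WL test. By Proposition 4.1, they cannot be witnessed by a fixed local invariant target. The bounds of Loukas [12] trade depth against width, whereas ours allow unlimited width. Nerem et al. [14] disproved size-uniform universality for MPGNNs with random features. Their targets range over all bounded graph invariants, whereas ours are local and are separated by the model.

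**Borrowed techniques** The connection between triangles in anonymous networks and coverings of simplicial complexes appears in Chalopin et al. [6], who studied exploration of port-numbered graphs. Our graphs are built from permutation voltages [8]. Hiding a bit behind a local symmetry follows the idea of Cai, Fürer, and Immerman [5]. The use of $t^{-1}st=s^2$ to restrict finite actions goes back to Higman [10]. Lemma B.3 is related to Seppelt's correspondence between graph products and edge contraction [17]. The gluing argument in Theorem 4.3 is a graph version of the crossing-sequence method [9].

# B Proofs

## B.1 Proof of Theorem 3.1: Encoding

### Step 1: Replacing labels by permutations

Fix a prime $N>\max(|\Sigma|,2R+1)$. Add generators $c$ and $\lambda_\sigma$ for $\sigma\in\Sigma$. For permutations $e,g$ of a set $\Omega$, the *switch* $(e,g)$ is the condition

$$xg\ne x\quad\text{and}\quad xe\in\{x,xg\}\qquad\text{for all }x\in\Omega.$$

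We impose the following system.

- The equations $c^N=1$ and $\prod_\sigma\lambda_\sigma=c$, with the product in a fixed order, and the equations saying that $c$ commutes with every generator.
- The switch $(\lambda_\sigma,c)$ for every $\sigma$.
- The switch $(\lambda_\sigma,wc)$ for every constraint of the first form in (1).
- The switch $(\lambda_\sigma w\lambda_{\sigma'}w^{-1},c)$ for every constraint of the second form.

*Any $\Omega$ satisfying the system is a solution of the rule.* All $c$-orbits have size $N$, since $N$ is prime and $c$ has no fixed point. Each $\lambda_\sigma$ commutes with $c$, so it acts on each orbit as $1$ or as $c$. As $|\Sigma|<N$, exactly one of them acts as $c$, and this defines the label of the orbit.

If $\ell(x)=\sigma$, the switch for a constraint of the first form gives $xc=xwc$, so $xw=x$. For a constraint of the second form,

$$x\lambda_\sigma w\lambda_{\sigma'}w^{-1}=xc^{[\ell(x)=\sigma]+[\ell(xw)=\sigma']},$$

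and the switch excludes the exponent $2$.

Conversely, given any configuration $S$, put $\Omega_S=S\times\mathbb Z_N$. Let $Z$ act on the first coordinate. Let $c$ add $1$ to the second coordinate, and let $\lambda_\sigma$ add $[\ell(a)=\sigma]$. Then:

- all equations hold everywhere;
- the second member of every switch adds $1$ to the second coordinate, so its orbits have size at least $N$;
- every switch holds at $(a,j)$ unless $a$ is faulty.

Finally, give each switch two fresh generators $e,g$, with equations identifying them with its two words.

### Step 2: A coloured graph that checks the system

We define a finite simple graph $D$ of colours, and from it a properly coloured graph $G(\Omega)$ on $V(D)\times\Omega$. The edges of $D$ are of two kinds.

- A *rigid* edge $y\to y'$ carries a word $w$. It joins $(y,x)$ to $(y',xw)$. The word is empty unless specified.
- A *loose* edge $y\to y'$ belongs to a switch $(e,g)$. It joins $(y,x)$ to both $(y',x)$ and $(y',xg)$.

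Put $h=2R+3$ and start with one colour $o$. For each generator other than the fresh ones, attach a rigid cycle of length $h$ at $o$, with one edge carrying that generator. For each switch $(e,g)$, add the following on new colours:

- a rigid path of length $h$ from $o$ to $A_0$, and rigid paths $A_0\cdots A_h$ and $B_0\cdots B_h$;
- loose edges $A_j\to B_j$ for $0\le j\le h$, and $A_j\to B_{j+1}$ for $0\le j<h$;
- colours $M_1,M_g,M_e$, with rigid edges $A_0M_1$, $M_1B_0$, $A_0M_g$, $M_1M_g$, $A_hM_e$;
- rigid edges $M_g\to B_0$ carrying $g$, and $M_e\to B_h$ carrying $e$.

Call the result $D_0$. Its rigid edges with empty word connect all colours. Hence every word can be read along a closed rigid walk at $o$.

For each equation $w=1$, choose such a walk $y_0,\dots,y_q=y_0$ with $q\ge3$, and let $w_i$ be the word read from $y_i$ to $y_{i+1}$. Attach a *disc* as follows. Add colours $y_i^j$ for $i\in\mathbb Z_q$ and $1\le j\le h$, and put $y_i^0=y_i$. Add rigid edges $y_i^{j-1}y_i^j$ with empty word. Add rigid edges $y_i^{j-1}\to y_{i+1}^j$ and $y_i^j\to y_{i+1}^j$ carrying $w_i$. Add an *apex*, with a rigid edge to $y_i^h$ carrying $w_0\cdots w_{i-1}$ for each $0\le i<q$. This completes $D$.

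**Lemma B.1.** *There is a constant $b$ such that the coloured $R$-ball of $(y,x)$ in $G(\Omega_S)$ depends only on $y$, provided that $x$ lies over a point at distance more than $b$ from all faulty points.*

*Proof.* Suppose first that $y$ is within distance $R$ of an apex. Since $h>2R$, the ball uses only that apex and colours $y_i^j$ with $j\ge1$. The equation of the disc holds in $\Omega_S$, so these colours induce disjoint copies of the corresponding subgraph of $D$. This settles the first case.

Otherwise the ball avoids all apexes. Collapse $(y_i^j,x')$ to $(y_i,x')$. Two nodes with adjacent colours are adjacent exactly when their collapses are equal or adjacent. So the ball is determined by an $R$-ball of the part of $G(\Omega_S)$ over $D_0$, and it suffices to treat that part.

Consider the $R$-ball of $y$ in $D_0$. If it contains $o$, or lies in a generator cycle, it is a tree of rigid edges and lifts isomorphically. Otherwise it lies in the part added for one switch $(e,g)$.

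If it omits $M_e$, only the words $1$ and $g$ occur. The lifted ball then involves only the elements $xg^i$ with $|i|\le R$. Orbits of $g$ have size greater than $2R+1$, so the ball is the same as when $g$ is the shift on $\mathbb Z$.

If it contains $M_e$, its other colours are among the $A_j$ and $B_j$. Consider an element $x'$ near $x$.

- If $x'e=x'g$, then injectivity of $e$ and the switch at $x'g$ give $x'ge=x'g^2$.
- If $x'e=x'$, then the switch at $x'ge^{-1}$ shows that this element is $x'$ or $x'g$. It is not $x'$, so $x'ge=x'g$.

For $b$ large enough, all these uses of the switch are valid along the stretch $xg^i$, $|i|\le R+2$. So on this stretch $e$ acts as $1$ throughout or as $g$ throughout. The ball is therefore a ball in one of two translation-invariant graphs indexed by exponents $i\in\mathbb Z$.

These two graphs are isomorphic. Send $i\mapsto-i$ on the colours $A_j$ and $M_e$, and send $i\mapsto1-i$ on the colours $B_j$. This preserves the loose edges and the rigid edges with empty word, and it exchanges the two actions of $e$. $\square$

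In particular, in $G(\Omega_{S_0})$ the numbers of neighbours and triangles with prescribed colours at a node depend only on its colour.

**Lemma B.2.** *Let $G$ be a finite or infinite graph coloured by $V(D)$, with the same coloured neighbour and triangle counts as $G(\Omega_{S_0})$. Then $G\cong G(\Omega)$ for some $\Omega$ satisfying the system of Step 1.*

*Proof.* Every rigid edge of $D$ gives a perfect matching between two colour classes. Take the spanning tree of $D$ consisting of:

- the empty-word rigid edges of $D_0$, except the edges $M_1M_g$;
- the edges $y_i^{j-1}y_i^j$;
- the edge from each apex to $y_0^h$.

Use this tree to identify every colour class with the class $\Omega$ of $o$. Define each generator by the matching over the rigid edge of $D_0$ that carries it.

Fix a switch. The triangle counts give the following in turn.

1. The count $1$ for $A_0M_1M_g$ shows that the matching over $M_1M_g$ is the identity.
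2. The count $0$ for $M_1M_gB_0$ gives $xg\ne x$.
3. The counts $1$ for $A_0M_1B_0$ and $A_0M_gB_0$ show that the two $B_0$-neighbours of $(A_0,x)$ are $x$ and $xg$.
4. The counts $2$ for $A_jB_jB_{j+1}$ and $A_jA_{j+1}B_{j+1}$ at $(A_j,x)$ show that consecutive loose edges give $x$ the same two neighbours.
5. The count $1$ for $A_hM_eB_h$ gives $xe\in\{x,xg\}$.

In a disc, the triangles $y_i^{j-1}y_{i+1}^{j-1}y_{i+1}^j$ and $y_i^{j-1}y_i^jy_{i+1}^j$ have count $1$. By induction on $j$, they force the prescribed matchings. The triangles at the apex then force the matchings on its edges one after another, and the last of them gives $w_0\cdots w_{q-1}=1$. $\square$

### Step 3: Simulating triangles by any pattern with a cycle

Choose $P^\bullet\in\mathcal P^\bullet$ containing a cycle, and let $Q$ be a block of $P$ that contains a cycle. For a properly coloured graph $G$, define $G_P$ on $V(G)\times V(P)$. The node $(v,i)$ has colour $(\text{colour of }v,\,i)$. The edges are

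$$(v,i)(v,j)\ \text{ for } ij\in E(P),\qquad (v,i)(v',j)\ \text{ for } vv'\in E(G),\ ij\in E(Q).$$

Both orientations of each edge of $Q$ are used. The coloured $R$-ball of $(v,i)$ is determined by $i$ and the coloured $R$-ball of $v$.

**Lemma B.3.** *Put $G^0=G(\Omega_{S_0})$. Let $H$ be a finite or infinite coloured graph in which every node has the same coloured neighbour counts and coloured rooted $P$-counts as the nodes of its colour in $G^0_P$. Then $H\cong G_P$ for a graph $G$ with the same coloured neighbour and triangle counts as $G^0$.*

*Proof.* Any partition of a cycle of $Q$ into paths extends to a partition of $V(Q)$ into connected parts. Each component of $P-E(Q)$ contains exactly one node of $Q$. So the partition extends further to connected parts of $V(P)$, with all edges between different parts lying in $Q$.

Fix a colour $y$ of $G^0$. By the neighbour counts, the nodes of $H$ with colours $(y,i)$ induce a covering graph of $P$. By the $P$-counts, every node above the root lies in a lifted copy of $P$. Hence all components of this covering graph are copies of $P$. Call them the *cells* of colour $y$.

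Now fix colours $y\ne y'$. For each oriented edge $(i,j)$ of $Q$, let $E_{(i,j)}$ relate a $y$-cell to a $y'$-cell when node $i$ of the first is adjacent to node $j$ of the second. There are no other edges between these cells. On each side, every such relation has the same degree as the adjacency relation between the colours $y$ and $y'$ in $G^0$.

Take a partition of $V(P)$ into two connected parts as above, and colour the parts by $y$ and $y'$. A homomorphism with these colours maps each part into one cell. So it corresponds to a pair of cells that lies in $E_{(i,j)}$ for every edge $(i,j)$ from the first part to the second. By the $P$-counts, this intersection has the same degree as each of the relations, on the side of the root. These relations therefore coincide.

Orient a cycle of $Q$ as $\eta_1,\dots,\eta_m$, and write $\bar\eta$ for the reverse of $\eta$. Cutting the cycle at two edges gives $E_{\eta_i}=E_{\bar\eta_j}$ for all $i\ne j$. Since $m\ge3$, all $2m$ relations coincide. Any two edges of $Q$ lie on a common cycle, so $E_{(i,j)}$ does not depend on $(i,j)$. These relations define a graph $G$ on the cells, with $H\cong G_P$ and with the correct neighbour counts.

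Finally, cut a cycle of $Q$ into three paths and extend to three connected parts of $V(P)$. They are pairwise adjacent. Give them distinct colours $y,y',y''$, with $y$ on the part containing the root. In both $G_P$ and $G^0_P$, the resulting rooted count is the number of triangles with these colours at the given cell. So the triangle counts agree. $\square$

### Step 4: Removing the colours

For every configuration $S$, degrees in $G(\Omega_S)_P$ depend only on colours, because every generator is a permutation and the second member of every switch has no fixed point. Attach leaves, in numbers depending only on the colour, so that different colours get different degrees, all at least $2$. The resulting uncoloured graph is $\Gamma(S)$. Its types recover the colours.

Every edge is given by a word of bounded length, which gives the local description in Part 1 after enlarging $b$. The nodes over one point are connected through the spanning tree of $D$ and the edge carrying $c$. The edge carrying $z$ connects the nodes over $a$ to those over $az$. This proves Part 1. Part 2 follows from Lemma B.1, since Steps 3 and 4 preserve isomorphisms of coloured $R$-balls.

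For Part 3, the base type is that of the colour $(o,\bullet)$. Rigid walks in $D$ give reversible routes: cross each rigid edge using a fixed edge of $Q$, and move inside cells along $P$. The closed walks that read $z$ and $\lambda_\sigma$ give the routes with these names. The routes to the base type follow the spanning tree, after a first step from a leaf to its neighbour if necessary. They do not change the element of $\Omega_S$, which proves (a).

If all nodes of a graph are regular, delete its leaves and apply Lemmas B.3 and B.2. The graph is then $G(\Omega)_P$ with the prescribed leaves, where $\Omega$ satisfies the system. Step 1 gives (b).

If $Z$ acts trivially, then every generator preserves every $c$-orbit. Connectedness forces $\Omega$ to be a single orbit, so $\Omega\cong\Omega_S$ for a one-point configuration $S$. The central permutation $c$ induces an automorphism that permutes the base nodes cyclically. This proves (c). $\square$

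## B.2 Proof of Lemma 3.2

Part 1 follows by induction on $L$, the case $L=0$ being trivial. By hiding, the two $R$-balls have a type-preserving isomorphism. Their nodes lie over points at distance more than $bR(L-1)$ from all faulty points. By induction, the isomorphism preserves $\chi^{L-1}$. So the roots have the same colour $\chi^L$.

Suppose that Part 2 has a counterexample for every $k$. Regular nodes have degree at most $d_0$. By König's lemma, a subsequence of the counterexamples converges locally to a finite or infinite rooted graph whose nodes are all regular. The failure is visible in a ball of fixed radius, so it persists in the limit. This contradicts Theorem 3.1(3b). $\square$

## B.3 Proof of Proposition 4.1: Tree Patterns

Rooted homomorphisms from trees lift uniquely along covering maps, so covering maps preserve every $\chi^l$. Every finite graph has a finite cover of girth greater than $2r+1$, because free groups are residually finite.

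Suppose that the roots of $G^u$ and $H^v$ satisfy $u\sim_r v$. Replace both graphs by such covers, which does not change an invariant function. The $r$-balls are now the universal covers truncated at depth $r$. Two such truncations are isomorphic if and only if the roots have the same colour after $r$ rounds of the ordinary WL test [11, Lemma 2.6]. Since $\chi^r$ refines that colour, the balls are isomorphic, and every $r$-local function agrees on them. $\square$

## B.4 Proof of Theorem 4.2: Linear Depth

Both lower bounds use the following observation.

**Lemma B.4.** *Let $s,t$ be permutations of a finite set with $t^{-1}st=s^2$. If a cycle of $s$ is labelled by $\{0,1,*\}$ so that $a$ and $as$ always have different labels, then the cycle contains the label $*$.*

*Proof.* The permutations $s$ and $s^2$ have the same order, so this order is odd. Hence the cycle has odd length and cannot alternate between $0$ and $1$. $\square$

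**The rule.** The generators are $s,t,\tau$. The labels $0,1,*$ are *active*, and the labels $+,-$ are inactive. The constraints are as follows.

1. $at^{-1}st=as^2$ for every $a$.
2. If $a$ is active, then $as$ is active and has a different label.
3. If $\ell(a)\in\{0,1\}$, then $a\tau=a$.
4. If $\ell(a)\in\{*,+\}$, then $\ell(a\tau)=+$.
5. If $a$ is inactive, then $as=at=a$.

A single point labelled $-$ is a solution, so Theorem 3.1 applies.

No finite solution has an active point. Indeed, by Lemma B.4 it would have a point $a$ labelled $*$. All points $a\tau^j$ with $j\ge1$ would be labelled $+$, although one of them is $a$.

**The function.** Let $k$ be as in Lemma 3.2, and let $k_0$ bound the lengths of the routes to the base type. Put $f(G^u)=1$ if all nodes within distance $k+k_0$ of $u$ are regular and the route from $u$ ends at a base node with an active label. Otherwise put $f(G^u)=0$. This function is local.

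**Invariance.** Suppose that $f(G^u)=1$ and that $u\sim v$ for a node $v$ of $H$. The regularity condition is determined by $\chi^{k+k_0+3}$, so it holds at $v$ too. Let $x$ and $x'$ be the base nodes reached from $u$ and $v$. Both are sound, and $x\sim x'$.

We claim that $xs\not\sim x$ or $xt\not\sim x$. Suppose not, and let $K$ be the set of nodes of $G$ equivalent to $x$. It is finite and consists of sound base nodes. Each generator maps $K$ injectively into a single equivalence class. Hence $s$ and $t$ permute $K$.

By constraint 2, one of the nodes $x,xs\in K$ has label $0$ or $1$. By constraint 3, it is fixed by $\tau$. So $\tau$ also permutes $K$. Thus $K$ is a finite solution with the active point $x$, which is impossible. This proves the claim.

Routes preserve equivalence, so $x's\not\sim x'$ or $x't\not\sim x'$. In particular, $s$ or $t$ moves $x'$. By constraint 5, $x'$ is active, and $f(H^v)=1$.

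**The two graphs.** For odd $p\ge3$ and $m\ge1$, define a configuration $S_{p,m}$ as follows. On $\mathbb Z_p$, let $as=a+1$ and $at=2a$. Label $0$ by $*$, and label $1,\dots,p-1$ by their parity. Add $2m$ points fixed by $s$ and $t$. Let $\tau$ run cyclically through $0$, then $m$ new points labelled $+$, then $m$ new points labelled $-$. Let it fix the remaining points. The action is transitive, and the only faulty point is the last point labelled $+$.

Put $C=|I|$ and $\gamma=1/(30bRC)$. Given $n=Cq$ with $q$ odd and large, set

$$m=\lfloor\varepsilon q/2\rfloor,\qquad p=q-2m,\qquad S=S_{p,m},\qquad S'=S_{3,(q-3)/2}.$$

The graphs $G=\Gamma(S)$ and $H=\Gamma(S')$ are connected and have $n$ nodes. Also $L=\lfloor\gamma\varepsilon n\rfloor$ satisfies $bRL\le m/10$.

The points of $\mathbb Z_p$ are at distance at least $m$ from the fault. By hiding and Theorem 3.1(3a), $f=1$ on all $Cp\ge(1-\varepsilon)n$ nodes over them. In $H$, the function $f$ vanishes outside the $3C$ nodes over $\mathbb Z_3$.

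In both configurations, the points within distance $m-1$ of the fault form the same labelled $\tau$-path. Extend this identification arbitrarily to a bijection $\theta:S\to S'$. We show that $(a,i)\sim_L(\theta(a),i)$ for all $a$ and $i$.

- If $a$ is within distance $m/2$ of the fault, then locality shows that the two $RL$-balls are isomorphic.
- Otherwise both $a$ and $\theta(a)$ are at distance more than $m/2>bRL$ from the fault, and Lemma 3.2(1) applies.

Hence the multisets of $\chi^L$-colours agree. For $\varepsilon=1/2$ and large $n$, some matched pair has different values of $f$. Since $\operatorname{depth}_f$ is nondecreasing and at most $2n$, it is $\Theta(n)$. $\square$

## B.5 Proof of Theorem 4.3: Recognising a Fixed Graph

**Upper bound.** Put $q=|V(X)|$ and colour $X$ by $\chi^q$, which is stable on $X$. Call a node of any coloured graph *consistent* if some node of $X$ has the same colour and the same coloured rooted counts for all patterns. If every node of a graph is consistent, then induction on the number of rounds shows that each node is $\sim$-equivalent to the nodes of its colour in $X$. Since $X$ is connected, every component of such a graph contains the colour of $x$. Since $X^x$ is identified, every finite component is isomorphic to $X$.

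Let $H^v$ be connected with at most $n$ nodes, with $v\sim_Lx$ and $H^v\not\cong X^x$. We may assume that $L$ is large. Colour $H$ by $\chi^q$. All nodes within distance $m=L-q-1$ of $v$ are consistent. Some node is not, since otherwise $v\sim x$. So the spheres $V_0,\dots,V_m$ around $v$ are nonempty.

Put $\Delta=q+2R+2$. For each multiple $i$ of $\Delta$ with $i+2R\le m$, let the *window* $W_i$ be the coloured graph induced on $V_i\cup\dots\cup V_{i+2R}$. Each node of a window also records its level relative to $i$.

We claim that the windows are pairwise nonisomorphic. Suppose that $W_i\cong W_j$ with $i<j$. Take the graph induced on $V_i\cup\dots\cup V_{j+2R}$ and identify $W_i$ with $W_j$. The levels of the quotient are residues modulo $j-i$, and edges join equal or consecutive levels.

Since $j-i>2R+1$ and the identification is an isomorphism of induced subgraphs, any $2R+1$ consecutive spheres in this range map isomorphically onto an induced subgraph of the quotient. Every node of the quotient has a representative at a level in $[i+R,j+R)$, and it has the same coloured $R$-ball as that representative. So all nodes of the quotient are consistent. However, a shortest path from $v$ to $V_m$ gives a component with at least $j-i>q$ nodes. This contradiction proves the claim.

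There are $M=\Omega(L)$ disjoint windows, and at least half of them have at most $w=2n/M$ nodes. The degree, the number of colours and the number of levels are bounded. So there are at most $(w+2)^{O(w)}$ possible windows of this size, and

$$M/2\le(w+2)^{O(w)}.$$

Either $M<\sqrt n$, or this inequality gives $w=\Omega(\log n/\log\log n)$. In both cases $L=O(n\log\log n/\log n)$.

**A rule for the lower bound.** The generators are $s,t,\tau,\alpha_1,\alpha_2$. A point is *idle* or *active*. An active label consists of a *shade* in $\{0,1,*\}$, a *mode* in $\{\text{keep},\text{step},\text{free}\}$, and two selectors $\beta,\beta'\in\{1,2\}$. An active point $a$ has the *pointer* $\nu(a)=a\alpha_{\beta(a)}$. The constraints are as follows.

1. $t^{-1}st=s^2$ and $s\tau=\tau s$ hold at every point.
2. Every generator fixes every idle point.
3. If $a$ is active, then $as$ is active with a different shade. Also $a\tau$ is active with the same shade as $a$, and $\beta(a\tau)=\beta'(a)$.
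4. If $a$ has shade $*$ or mode keep, then $as$ has a shade other than $*$ and has mode keep or step.
5. If $a$ has mode keep, then $\nu(a\tau)=\nu(a)\tau$.
6. If $a$ has mode step, then $\nu(a\tau)=\nu(a)s\tau$, and $\nu(a)s$ does not have shade $*$.

Writing $\nu(a\tau)$ as $a\tau\alpha_{\beta'(a)}$ puts the last two constraints in the form (1). One idle point is a solution $S_0$.

We claim that every finite solution is entirely idle. Suppose not. By constraint 2, the generators preserve the set of active points. By Lemma B.4, every active $s$-cycle contains shade $*$. For active $a$, let $\operatorname{pos}(a)$ be the least $j\ge0$ such that $as^{-j}$ has shade $*$. Constraints 1 and 3 give $\operatorname{pos}(a\tau)=\operatorname{pos}(a)$.

Take a point $a$ of shade $*$. Let $as,\dots,as^m$ be the points before the next point of shade $*$, and put

$$\Phi(a)=\big(\operatorname{pos}\nu(as),\dots,\operatorname{pos}\nu(as^m)\big).$$

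The point $a\tau$ has shade $*$ and the same value of $m$. By constraint 4, the modes of $as,\dots,as^m$ begin with zero or more keeps followed by a step. By constraints 5 and 6, $\Phi(a\tau)$ agrees with $\Phi(a)$ before that step and is larger by one at the step. So $\Phi$ strictly increases in lexicographic order along the finite $\tau$-cycle of $a$. This contradiction proves the claim.

Let $X^x$ be $\Gamma(S_0)$ rooted at a base node. If $H^v$ is finite and connected with $v\sim x$, then all its nodes are regular. By Theorem 3.1(3b), its base nodes form a finite solution, so they are all idle. By Theorem 3.1(3c), $H^v\cong X^x$. Hence $X^x$ is identified.

**A long imitation.** Given a large $n$, let $p$ be the least odd integer with $(p-1)!\ge n$. Then $p=O(\log n/\log\log n)$. Put $T=\lfloor n/(p|I|)\rfloor$.

List the permutations of $\{1,\dots,p-1\}$ in lexicographic order. Suppose that consecutive permutations $\varphi,\varphi'$ first differ at $i$. Between them, insert the maps obtained from $\varphi$ by changing its value at $i$ to $\varphi(i)+1,\dots,\varphi'(i)-1$ in turn. Let $\nu_1,\dots,\nu_T$ be the first $T$ maps of the resulting list. They have two properties.

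- At the first position where $\nu_j$ and $\nu_{j+1}$ differ, the value increases by exactly one.
- Each $\nu_j$ agrees with a permutation outside one position. So it has the form $i\mapsto i\alpha_{\beta(i)}$ for two permutations $\alpha_1,\alpha_2$ and a selector $\beta$.

Define a configuration $S=\mathbb Z_p\times\{1,\dots,T\}$ with all points active. Let $s$ add one to the first coordinate, let $t$ double it, and let $\tau$ shift the second coordinate cyclically. In each slice, give $0$ shade $*$ and mode free, and shade the other points by parity.

In slice $j$, choose $\alpha_1,\alpha_2,\beta$ to represent $\nu_j$, with both permutations fixing $0$. Define $\beta'$ by constraint 3. For $j<T$, use mode keep before the first difference between $\nu_j$ and $\nu_{j+1}$, mode step at that position, and mode free after it. Choose the modes in slice $T$ arbitrarily.

The action is transitive, and all faulty points lie in slice $T$. So $\Gamma(S)$ is connected, has at most $n$ nodes, and is larger than $X$. Only $\tau$ changes the slice, so slice $\lfloor T/2\rfloor$ is at distance at least $\lfloor T/2\rfloor$ from all faulty points. By Lemma 3.2(1), a base node over that slice is $\sim_L$-equivalent to $x$ whenever $bRL<\lfloor T/2\rfloor$. Therefore

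$$\operatorname{depth}_{\mathbf 1_X}(n)=\Omega(T)=\Omega(n\log\log n/\log n).\qquad\square$$

## B.6 Proof of Corollary 4.4: Universality

Suppose that all patterns are trees. Let $f$ be continuous and invariant on finite graphs, and let $\varepsilon>0$. By compactness, there is $r$ such that $f$ varies by at most $\varepsilon$ on graphs with isomorphic $r$-balls. The covers used in Section B.3 show that $f$ varies by at most $\varepsilon$ on each $\sim_r$-class of finite rooted graphs. Choosing one value in each class gives an $r$-layer DHN within $\varepsilon$ of $f$ on $\mathcal G_d^\bullet$. By density and continuity, the same bound holds on $\mathfrak G_d^\bullet$.

If $\mathcal P^\bullet$ is cyclic, the function $f$ of Theorem 4.2 is local, so it extends continuously to $\mathfrak G_d^\bullet$. For every $L$, it takes the values $0$ and $1$ on two $\sim_L$-equivalent inputs. Every DHN therefore has uniform error at least $1/2$. $\square$

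## B.7 Proof of Proposition 4.7: Marking the Root

After $r$ rounds with a marked root, the colour of a node determines whether it lies in the $r$-ball of the root. Later rounds can restrict their multisets to homomorphisms whose images lie in that ball. By induction on $j$, the colour after $r+j$ rounds determines the colour $\chi^j$ computed in the ball as a separate unmarked graph.

The ball has at most $(d+1)^r$ nodes, so $j=2(d+1)^r$ rounds determine its $\sim$-class. By invariance, this determines the value of $f$ on the ball. By locality, that is also the value of $f$ on the input. $\square$
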